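# Learn, Plan and Adapt: An Asymptotically Optimal Cost-Delay Tradeoff from 2+o(1) Dual Gradients per Slot under Quadratic Dual Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learn-and-adapt stochastic dual gradient (LA-SDG) method of Chen, Ling and Giannakis uses two gradients per slot to obtain cost gap $O(\mu)$ with backlog $O(\log^2(\mu)/\sqrt\mu)$. The best possible tradeoff is defined by a dynamic program with one dimension per queue. This paper shows that, as $\mu\to0$, that tradeoff is attained with its leading constant by a distributed method that averages $2+o(1)$ gradients per slot and does not know the state distribution. The assumptions are i.i.d. states, strongly convex node costs, bounded degrees and workloads, positive optimal multipliers, and quadratic growth of the dual function. The rate of approach to optimality, and the memory and work per node, depend on the constants in these assumptions but not on the number of nodes. For a fixed network with nonzero noise and a twice differentiable dual, the constant in the square-root law is also identified. The results are asymptotic and require very small $\mu$.

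## I. Introduction

A network that buffers work can postpone it until resources are cheap. The central question of stochastic resource allocation is how much backlog a given saving requires, and how much computation it takes to realize it.

Dual gradient methods give inexpensive answers. The stochastic dual gradient (SDG) method reaches cost gap $O(\mu)$ with backlog $O(1/\mu)$ [2]. Much of this backlog only stores the optimal multiplier [5], so learning the multiplier reduces delay [6], [7]. LA-SDG [1] does so with one extra gradient per slot and obtains backlog $O(\log^2(\mu)/\sqrt\mu)$. Lower bounds of order $1/\sqrt\mu$ are known for a fading link [3] and for downlinks, where Neely [4] matches them up to a logarithm. Qu and Varma [8] give tight orders for one queue with controlled arrivals. None of these results shows that a network algorithm has delay close to the smallest possible.

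Methods that aim at the true optimum cost far more. The guarantees for dynamic programming and its cutting-plane versions are exponential in the number of queues [9]. Brownian approximations leave a control problem to be solved numerically [10]. Recent on-the-fly gradient methods [11], [12] avoid explicit dependence on the dimension, but their bounds are exponential in a power of the inverse accuracy. Here the accuracy must be finer than $\mu$. This raises the question: *Can a method as cheap and as local as LA-SDG match the best centralized policy that knows the statistics?*

Under the assumptions listed in the abstract, the answer is yes, to first order as $\mu\to0$. The contributions are as follows.

- **c1)** A learn-plan-adapt method (LPA-SDG) is developed. It uses the two gradients of LA-SDG in every slot. Once every $\Theta(1/\mu)$ slots it performs a bounded amount of local planning on stored samples.
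- **c2)** Measure performance by the cost gap plus $\mu^{3/2}$ times the backlog. For every $\delta>0$ and all small $\mu$, LPA-SDG is within $\delta\mu$ per node of every causal policy, over every horizon of at least $\mu^{-1}\log^2\mu$ slots. If the noise per node is bounded below, this is a factor $1+\delta$. For given constants in the assumptions, the threshold on $\mu$ is independent of the network size (Theorem 3).
- **c3)** For a fixed network with nonzero noise and a twice differentiable dual, the least backlog at gap $\varepsilon$ is asymptotic to a constant times $\varepsilon^{-1/2}$. The constant depends only on the dual Hessian, the noise covariance and the backlog weights, and LPA-SDG attains it (Theorem 4).

Several ingredients have precedents. The learning step is that of [1]. Periodic planning with safety stocks and tracking comes from discrete-review control [13], [14]. Evaluating a gradient iteration recursively on sampled histories is the idea of [11], [12], and is related to sparse sampling [15]. Steep prices near an empty queue appear in [16], and adapted prices as optimality certificates go back to [17]. The new part is a converse and a tracking analysis that meet at the same value, with errors that are $o(\mu)$ per node uniformly in the network size.

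*Notation.* Superscripts denote node components, $\|\cdot\|$ is the Euclidean norm, and scalar functions act entrywise. For random vectors in a network with $I$ nodes, let $\langle X,Y\rangle:=\mathbb E[X^\top Y]/I$ and $|X|_2:=\langle X,X\rangle^{1/2}$.

## II. Network Resource Allocation

The model is that of [1]. There are $I$ nodes. Each link leaves one node and either enters another or exits the network. Let $A$ be the node-link incidence matrix.

In slot $t$, a state $s_t$ determines the arrivals $c_t\in\mathbb R_+^I$ and the cost $\Psi_t(x)=\sum_i\Psi^i(x^i;s_t)$, where $x^i$ collects the flows leaving node $i$. After observing $s_t$, the controller chooses $x_t$ in a box $\mathcal X=\{0\le x\le\bar x\}$. Starting from $q_1=0$, the queues obey
$$q_{t+1}=[q_t+g_t]^+=q_t+g_t+z_t,\qquad g_t:=Ax_t+c_t,\tag{1}$$
where $z_t\ge0$ is the unused service.

A *policy* is any possibly randomized rule that chooses $x_t$ from $s_1,\dots,s_t$. It may be centralized, and it may know the state distribution and the horizon. Backlog is measured by $w^\top q_t$ for given positive weights $w$.

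## III. Online Network Management in the Dual Domain

### A. Lagrange dual and benchmark

For $\lambda\in\mathbb R^I$, let
$$\mathcal D_t(\lambda):=\min_{x\in\mathcal X}\{\Psi_t(x)+\lambda^\top(Ax+c_t)\},\qquad \mathcal D:=\mathbb E\,\mathcal D_t .\tag{2}$$
Finding the minimizer $x_t(\lambda)$ gives $\nabla\mathcal D_t(\lambda)=Ax_t(\lambda)+c_t$, and counts as one *gradient evaluation*.

Under the assumptions of Section V, $\mathcal D$ has a unique maximizer $\lambda^*>0$, and $\Psi^*:=\mathcal D(\lambda^*)$ is the infimal average cost with stable queues. The noise $\xi_t:=\nabla\mathcal D_t(\lambda^*)$ has mean zero. Let $\Sigma$ be its covariance.

The square-root law suggests gaps of order $\mu$ and backlogs of order $\mu^{-1/2}$. Accordingly, define
$$J_T:=\frac1{\mu IT}\,\mathbb E\Big[\sum_{t=1}^T\big(\Psi_t(x_t)-\Psi^*+\mu^{3/2}w^\top q_t\big)+\lambda^{*\top}q_{T+1}\Big],\tag{3}$$
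and let $J_T^*$ be its infimum over all policies. The last term charges unfinished work at the optimal prices. It disappears in the long run for stable policies (Appendix F). Varying $\mu$ moves along the cost-delay tradeoff.

### B. Response to a small price change

Define the nonnegative convex functions
$$G_t(p):=\frac{\mathcal D_t(\lambda^*)+\sqrt\mu\,p^\top\xi_t-\mathcal D_t(\lambda^*+\sqrt\mu\,p)}{\mu},\qquad G:=\mathbb E\,G_t,\tag{4}$$
and put $\Phi(p):=p^\top\nabla G(p)-G(p)\ge0$. For fixed $p$, the allocation $x_t=x_t(\lambda^*+\sqrt\mu p)$ satisfies
$$\mathbb E\,g_t=-\sqrt\mu\,\nabla G(p),\qquad \mathbb E[\Psi_t(x_t)+\lambda^{*\top}g_t]=\Psi^*+\mu\,\Phi(p).\tag{5}$$
Thus, over $\Delta/\mu$ slots, a price offset $p$ gives the scaled queue $\sqrt\mu q_t$ a drift $-\Delta\nabla G(p)$, at cost rate $\Phi(p)$. LA-SDG makes each node's offset an affine function of its own queue. The method below plans the offsets instead.

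## IV. Learn-Plan-Adapt SDG

### A. Planning on blocks

Fix a small accuracy parameter $m>0$. Divide time into blocks of $B:=\lceil m^4/\mu\rceil$ slots, with block $j$ ending at slot $jB$. For small $\mu$, we have $\Delta:=\mu B\in[m^4,2m^4]$.

Let $\operatorname{sat}$ be the odd function with derivative $\min\{1,[2-|v|/m]^+\}$. It is the identity on $[-m,m]$ and is bounded by $3m/2$. Summarize block $j$ by
$$W_j:=\sqrt\mu\sum_{t\in\text{block }j}\xi_t,\qquad v_j:=\operatorname{sat}(W_j).$$
For the analysis, extend the i.i.d. states to $t\le0$.

A *plan* $\zeta=(a,p)$ assigns a target queue $a\ge0$ and a price offset $p$ to each history $\omega=(\dots,v_{-1},v_0)$. Let $\omega^-$ be $\omega$ without its last entry, and let $\omega v'$ be $\omega$ followed by an independent summary $v'$. The operators
$$(\mathsf Pa)(\omega):=a(\omega^-),\qquad(\mathsf P^*p)(\omega):=\mathbb E_{v'}\,p(\omega v')$$
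are adjoint contractions. Define $F=(F_a,F_p)$ by
$$F_a(\zeta):=w+\nu a-\frac{p-\mathsf P^*p}{\Delta},\qquad F_p(\zeta):=\frac{a-\mathsf Pa-v_0}{\Delta}+\nabla G(p)+\nu p,\tag{6}$$
where $\nu>0$ is a small regularizer.

Up to regularization, $F_p=0$ says that the price moves the queue to its next target. The condition $F_a\ge0$ says that the price exceeds the expected next price by at most the holding cost. Starting from $\zeta^{(0)}=0$, iterate
$$a^{(k)}=[a^{(k-1)}-\alpha F_a(\zeta^{(k-1)})]^+,\qquad p^{(k)}=p^{(k-1)}-\alpha F_p(\zeta^{(k-1)}).\tag{7}$$
The *ideal plan* is $\zeta:=\zeta^{(K)}$. It depends on the last $K$ summaries only. Write $\zeta_j=(a_j,p_j)$ for its value on the history ending at block $j$.

### B. The algorithm

Let $M$ be the constant in the assumptions of Section V. The parameters are
$$\begin{gathered}L=2M^3,\quad b=m^{-12},\quad\kappa=m^{-40},\quad \Lambda_l=m^{-20\cdot3^l},\quad l_0=\lceil m^{-16}\rceil,\\ \nu=m^{12}\Lambda_{l_0}^{-2},\qquad\alpha=\nu/(2m^{-4}+L+1)^2,\end{gathered}\tag{8}$$
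together with integers $K,N$ that depend only on $(M,m)$ and are fixed in Lemmas 2 and 3.

**Algorithm 1 (LPA-SDG).** Set $\hat\lambda_1=0$ and $\hat v_0=0$. Set $\hat\zeta_j=(\hat a_j,\hat p_j)=0$ for $j<K(N+1)$. In each slot $t$ of block $j+1$, do the following.

1. **Adapt (first gradient).** With $\phi_t=(t-1-jB)/B$ and $S_t=\sqrt\mu\sum_{jB<\tau<t}\hat\xi_\tau$, form the reference
$$r_t=5m\mathbf 1+(1-\phi_t)(\hat a_{j-1}+\hat v_j)+\phi_t\hat a_j+\operatorname{sat}(S_t).\tag{9}$$
With $y_t=\sqrt\mu q_t$, allocate $x_t=x_t(\gamma_t)$ at the effective multiplier
$$\gamma_t=\hat\lambda_t+\sqrt\mu\,\big(\hat p_j+f_1(y_t-r_t)+f_2(y_t)\big).\tag{10}$$
Here $f_1(e)$ is $\kappa e$ clipped to $[-\frac1{4\sqrt\mu},\frac1{4\sqrt\mu}]$, and
$$f_2(y)=[y-\mu^{-1/4}]^+-b\Big[\frac1{y+b\sqrt\mu}-\frac1m\Big]^+ .$$

2. **Learn (second gradient).** Compute $\hat\xi_t=\nabla\mathcal D_t(\hat\lambda_t)$. Let $\hat\lambda_{t+1}$ be the projection of $\hat\lambda_t+(M^2/t)\hat\xi_t$ onto $[0,M]^I$.

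3. **Plan (last slot of the block only).** Store $\hat v_{j+1}=\operatorname{sat}(S_t+\sqrt\mu\hat\xi_t)$ and the state $s_t$. If $j+1\ge K(N+1)$, compute $\hat\zeta_{j+1}$ by evaluating (7) recursively on the last $K$ stored summaries. For this purpose, split the preceding $KN$ blocks into $K$ groups of $N$. At level $k$, replace $\mathbb E_{v'}$ by the average over the summaries of group $k$. Replace $\nabla G(p)$ by the average, over the stored states $s_\tau$ of group $k$, of
$$\mu^{-1/2}\big[\nabla\mathcal D_\tau(\hat\lambda_{t+1})-\nabla\mathcal D_\tau(\hat\lambda_{t+1}+\sqrt\mu p)\big].\tag{11}$$

The term $f_1$ tracks the plan, and $f_2$ keeps queues from emptying or escaping. The second gradient has a new role here: it measures the noise. Because the reference contains this noise, the large tracking gain $\kappa$ does not spend resources cancelling it.

### C. Complexity and distributed implementation

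In a gradient evaluation, each node solves its own subproblem and exchanges prices and flows with its neighbors. Every other operation is entrywise. Each node stores only its own components of the last $K(N+1)$ summaries and states.

A call at level $k$ makes $N+2$ calls at level $k-1$ and $2N$ gradient evaluations. The memory per node and the planning work per node and block therefore depend only on $(M,m)$. Since a block has at least $m^4/\mu$ slots, the method averages $2+O_{M,m}(\mu)$ gradient evaluations per slot.

## V. Optimality of LPA-SDG

The following are assumed for one known constant $M\ge1$.

**Assumption 1.** The states $s_t$ are i.i.d. over time. Their components may be arbitrarily dependent across nodes.

**Assumption 2.** Each $\Psi^i$ is bounded and measurable, and is continuous and $(1/M)$-strongly convex in $x^i$.

**Assumption 3.** Each node meets at most $M$ links, $\|Ax+c_t\|_\infty\le M$ for all $x\in\mathcal X$, and $w\in[1/M,M]^I$.

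**Assumption 4.** There is $\lambda^*\in[1/M,M]^I$ such that, for all $u\in\mathbb R^I$,
$$\mathcal D(\lambda^*)-\mathcal D(\lambda^*+u)\ge\frac1M\sum_i\min\{|u^i|^2,|u^i|\}.\tag{12}$$

For a single network with $\lambda^*>0$, concavity shows that (12) holds for some $M$ exactly when $\mathcal D$ has local quadratic growth at $\lambda^*$. This is the property used in [1, Lemma 2]. It is taken as an assumption here because saturated links can make the dual flat.

*Remark 1.* One constant can serve arbitrarily large networks. If costs are separable across links and $\nabla\mathcal D(\lambda^*)=0$, the left side of (12) equals $\sum_e\varphi_e((A^\top u)^e)$ for convex $\varphi_e\ge0$. Suppose every node reaches an exit through at most $n_0$ links with $\varphi_e(v)\ge c_0\min\{v^2,|v|\}$. Each $u^i$ is then a signed sum of at most $n_0$ terms $(A^\top u)^e$, so (12) holds with a constant depending only on $n_0$, $c_0$ and the degree. In two-tier load balancing, such paths have length at most two.

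**Conventions.** Constants $C$ depend only on $M$, and constants $C_m$ only on $(M,m)$. The parameter $m$ is small in terms of $M$, and $\mu$ is small in terms of $(M,m)$. Horizons satisfy $T\ge T_\mu:=\mu^{-1}\log^2\mu$. A term $o(1)$ vanishes as $\mu\to0$ with $(M,m)$ fixed, *uniformly over networks, policies and such horizons*. For a scalar process, $\overline X:=(IT)^{-1}\sum_{t\le T}\mathbb EX_t$. Under a bar, $j$ is the last block completed before slot $t$.

The first lemma concerns the dual function and the learning step. Let $h(p):=\sum_i\min\{|p^i|^2,|p^i|/\sqrt\mu\}$.

**Lemma 1.** *The maps $\nabla\mathcal D_t$ and $\nabla G_t$ are $L$-Lipschitz in both the Euclidean and the maximum norm. Moreover, $G\ge h/M$ and $|\hat\lambda_t-\lambda^*|_2^2\le C/t$.*

Next, the ideal plan nearly satisfies its optimality conditions. Its value is
$$V:=\langle w,a\rangle+\mathbb E\,\Phi(p)/I.$$

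**Lemma 2.** *There is $K=K(M,m)$ such that $\|\zeta\|_\infty\le C_m$, the plan $\zeta$ is $C_m$-Lipschitz in each summary, and*
$$|F_p(\zeta)|_2\le\nu,\qquad |[-F_a(\zeta)]^+|_2\le\nu,\tag{13}$$
$$V+\nu|a|_2^2\le\langle p,v_0\rangle/\Delta-\mathbb E\,G(p)/I+\nu.\tag{14}$$
*Furthermore, $|p|_2^2\le C/\Delta$ and $0\le V\le C/\Delta$.*

The computed plan is close to the ideal one. Let $\iota_t^i$ be the indicator of $|S_t^i|>m/2$.

**Lemma 3.** *There is $N=N(M,m)$ such that $\|\hat\zeta_j\|_\infty\le C_m$ and*
$$\overline{\|\hat\zeta_j-\zeta_j\|^2+\|\hat\zeta_{j-1}-\zeta_{j-1}\|^2+\|\hat v_j-v_j\|^2}\le\Delta^8+o(1),\qquad\overline{\|\iota\|^2}\le C\Delta^{12}+o(1).$$

These lemmas are proved in Appendices A–C. The next two theorems show that no policy does much better than $V$, and that LPA-SDG does not do much worse.

**Theorem 1.** *Under Assumptions 1–4, every policy has $J_T\ge V-Cm-o(1)$.*

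*Proof.* See Appendix D.

**Theorem 2.** *Under Assumptions 1–4, LPA-SDG has $J_T\le V+Cm+o(1)$.*

*Proof.* See Appendix E.

Together they give the main result.

**Theorem 3.** *For every $M\ge1$ and $\delta>0$, there are $m$, $\mu_0$ and $C_\delta$, depending only on $(M,\delta)$, with the following property. On every network satisfying Assumptions 1–4, for all $\mu\le\mu_0$ and $T\ge\mu^{-1}\log^2\mu$, LPA-SDG satisfies*
$$J_T\le J_T^*+\delta .$$
*If also $\operatorname{tr}\Sigma\ge I/M$, then $1/C\le J_T^*\le C$ and*
$$J_T\le(1+\delta)J_T^*.$$
*The method averages at most $2+C_\delta\mu$ gradient evaluations per slot and communicates only between neighbors. Each node stores at most $C_\delta$ numbers and local states.*

*Proof.* See Appendix F.

Theorem 3 needs no second derivative of $\mathcal D$. When one exists, the tradeoff has an exact asymptotic form. Let $H:=-\nabla^2\mathcal D(\lambda^*)$ and $\|u\|_{H^{-1}}^2:=u^\top H^{-1}u$. For i.i.d. Gaussian $W_j\sim\mathcal N(0,\Delta\Sigma)$, put
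$$\mathcal K_\Delta:=\inf_y\frac1I\,\mathbb E\Big[w^\top y+\frac1{2\Delta^2}\|y-\mathsf Py-W_0\|_{H^{-1}}^2\Big],\tag{15}$$
where $y\ge0$ ranges over square-integrable functions of $(\dots,W_{-1},W_0)$.

The long-run *gap* and *backlog* of a policy are the upper limits, as $T\to\infty$, of $\overline{\Psi_t(x_t)-\Psi^*}$ and $\overline{w^\top q_t}$. Let $Q^*(\varepsilon)$ be the infimal backlog among policies with gap at most $\varepsilon$.

**Theorem 4.** *Fix a network satisfying Assumptions 1–4, with $\Sigma\ne0$ and $\nabla\mathcal D$ differentiable at $\lambda^*$. Then $\mathcal K:=\lim_{\Delta\to0}\mathcal K_\Delta$ exists in $(0,\infty)$, and*
$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,Q^*(\varepsilon)=2(\mathcal K/3)^{3/2}.$$
*If $\delta\to0$ slowly enough as $\mu\to0$, LPA-SDG attains this limit with $2+o(1)$ gradients per slot. Its gap is asymptotic to $\mu\mathcal K/3$ and its backlog to $2\mathcal K/(3\sqrt\mu)$.*

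*Proof.* See Appendix F.

## VI. Concluding Remarks

Under Assumptions 1–4, unknown statistics, local communication and a budget of $2+o(1)$ gradients per slot cause no first-order loss in the cost-delay tradeoff. The reason is that the leading constant is decided on a time scale of $1/\mu$ slots, where a bounded amount of planning per node suffices.

There are two main limitations. First, the threshold $\mu_0$ from the proof is an iterated exponential in $1/\delta$, so the parameters (8) are not practical recommendations, and no numerical claim is made. Second, uniformity in the network size requires a common constant in (12), which can fail when paths to an exit become long. A polynomial rate of approach to optimality, and uniformity for such deep networks, are not established here.

## Appendix

Some standard facts are used throughout. A convex function $f$ with $L$-Lipschitz gradient satisfies
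$$\|\nabla f(u)-\nabla f(u')\|^2\le L(u-u')^\top(\nabla f(u)-\nabla f(u')).\tag{16}$$
If also $f\ge0$, then $\|\nabla f\|^2\le2Lf$.

Since the $\xi_t^i$ are independent over time, centered and bounded by $M$, we have $\mathbb E(W_j^i)^2\le M^2\Delta$ and $\mathbb E(W_j^i)^4\le3M^4\Delta^2$. By Hoeffding's inequality, any given partial sum of $W_j^i$ exceeds $m/4$ in absolute value with probability at most
$$2\exp(-1/(64M^2m^2))\le C\Delta^{12}.\tag{17}$$
Cauchy–Schwarz then gives $|W_j-v_j|_2^2\le C\Delta^7$.

### A. Proof of Lemma 1

The minimization in (2) separates across nodes. By strong convexity, $x_t^i(\lambda)$ is an $M$-Lipschitz function of the entries of $A^\top\lambda$ on the links leaving $i$. The rows of $A$ have at most $M$ nonzero entries and its columns at most two. This gives both Lipschitz claims. The bound $G\ge h/M$ is (12) rescaled.

On $[0,M]^I$, concavity and (12) give $(\lambda-\lambda^*)^\top\nabla\mathcal D(\lambda)\le-\|\lambda-\lambda^*\|^2/M^2$. Hence
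$$|\hat\lambda_{t+1}-\lambda^*|_2^2\le(1-2/t)|\hat\lambda_t-\lambda^*|_2^2+M^6/t^2,$$
and induction yields $|\hat\lambda_{t+1}-\lambda^*|_2^2\le M^6/t$. ∎

In particular, for $T\ge T_\mu$,
$$\mu^{-1}\,\overline{\|\hat\lambda_t-\lambda^*\|^2}\le C\log T/(\mu T)=o(1).\tag{18}$$

### B. Proof of Lemma 2

Work in the Hilbert space of square-integrable plans. The terms of (6) that couple $a$ and $p$ form a skew-adjoint operator, and $\nabla G$ is monotone. Thus $F$ is $\nu$-strongly monotone and Lipschitz with constant $L_F:=2m^{-4}+L+1$. The map (7) is therefore a contraction with factor $(1-\nu^2/L_F^2)^{1/2}$.

Its fixed point $\zeta^\infty$ satisfies $F_p=0$, $F_a\ge0$ and $\langle F(\zeta^\infty),\zeta^\infty\rangle=0$. Strong monotonicity gives $|\zeta^\infty|_2\le|F(0)|_2/\nu\le C_m$. Consequently, some $K=K(M,m)$ ensures both (13) and $\langle F(\zeta),\zeta\rangle\le\nu$. Written out, the last inequality is
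$$\langle w,a\rangle+\nu|\zeta|_2^2+\langle p,\nabla G(p)\rangle\le\langle p,v_0\rangle/\Delta+\nu,\tag{19}$$
which implies (14).

Boundedness and Lipschitz continuity follow by induction in (7), using Lemma 1 and $\nabla G(0)=0$. For small $\mu$ we then have $\|p\|_\infty\le\mu^{-1/2}$, so $p^\top\nabla G(p)\ge G(p)\ge\|p\|^2/M$. Since $|v_0|_2\le M\sqrt\Delta$, (19) gives $|p|_2^2\le C/\Delta$, and then $V\le C/\Delta$. ∎

### C. Proof of Lemma 3

The vector (11) has maximum norm at most $L\|p\|_\infty$. The bound on $\|\hat\zeta_j\|_\infty$ follows by induction.

First run the planner with $\lambda^*$ and the exact summaries $v_l$. Then (11) equals $\nabla G_\tau(p)$. The argument of a level-$k$ call consists of recent summaries and at most one summary from each group above $k$. Its entries are therefore i.i.d., and independent of groups $1,\dots,k$.

Let $\beta_k$ be the largest $|\cdot|_2$-error of a level-$k$ call relative to $\zeta^{(k)}$. Replacing its subcalls by their ideal values changes it by at most $C_m\beta_{k-1}$. The remaining error comes from two averages of $N$ bounded terms, which are independent and centered given the argument. Thus
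$$\beta_k\le C_m(\beta_{k-1}+N^{-1/2}),\qquad\beta_0=0,$$
with constants independent of $N$. Choose $N$ so that $2\beta_K^2\le m^{32}\le\Delta^8$.

Next restore the actual inputs. The planner's output is $C_m$-Lipschitz in each stored summary and in $\hat\lambda/\sqrt\mu$. By Lemma 1 and Cauchy–Schwarz,
$$|\hat v_l-v_l|_2^2\le C\Delta\sum_{t\in\text{block }l}\frac1t,\qquad \mu^{-1}|\hat\lambda_{lB+1}-\lambda^*|_2^2\le\frac{C}{l\Delta}.$$
The averaged effect of these errors is at most $C_m\log T/(\mu T)=o(1)$. The initial blocks without a plan contribute at most $C_m/(\mu T)=o(1)$.

The bound for $\hat v_l-v_l$ also holds for the difference between $S_t$ and its exact counterpart. Markov's inequality and (17) then give the claim on $\iota$. ∎

### D. Proof of Theorem 1

The planned prices will certify a lower bound for an arbitrary policy. They satisfy (13) only in mean square, while the policy's queues are controlled only in mean. Step 2 bridges this difference without dependence on $I$.

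**Step 1: passing to blocks.** Let $u_t=x_t-x_t(\lambda^*)$ and $\ell_t=\Psi_t(x_t)+\lambda^{*\top}g_t-\mathcal D_t(\lambda^*)$. Then $\ell_t=\sum_i\ell_t^i$, where $\ell_t^i$ is the excess of node $i$'s subproblem over its minimum. By strong convexity, $\ell_t^i\ge\|u_t^i\|^2/(2M)$. By (1),
$$J:=J_T=\mu^{-1}\,\overline{\ell_t+\lambda^{*\top}z_t}+\sqrt\mu\;\overline{w^\top q_t}.\tag{20}$$
We may assume $J\le V\le C/\Delta$. All terms of (20) are nonnegative, so discarding an incomplete block loses only $o(1)$. Thus let $T=nB$, where $1/n=o(1)$.

Put $Y_j=\sqrt\mu q_{jB+1}$. Let $U_j$ and $Z_j$ be $\sqrt\mu$ times the sums of $u_t$ and $z_t$ over block $j$. Then
$$Y_j=Y_{j-1}+AU_j+W_j+Z_j.\tag{21}$$
Let $\mathbb A$ denote expectation averaged over nodes $i$ and blocks $j\le n$. By (20) and Cauchy–Schwarz,
$$\mathbb A\|U_j^i\|^2\le C\Delta^2J,\qquad\mathbb AZ_j^i\le C\sqrt\mu\,\Delta J.\tag{22}$$
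For $t$ in block $j$, we have $\mathbb E[Y_j-\sqrt\mu q_t]=\sqrt\mu\sum_{\tau=t}^{jB}\mathbb E[Au_\tau+z_\tau]$. The same estimates therefore give
$$\mathbb A[w^iY_j^i]\le\sqrt\mu\;\overline{w^\top q_t}+C\Delta(\sqrt J+\sqrt\mu J).\tag{23}$$

**Step 2: truncation.** Let $X_j^i$ be the maximum of $\|U_j^k\|$ over $k=i$ and the nodes $k$ with a link into $i$. Then $\mathbb AX^2\le C$. Since $\Lambda_{l+1}=\Lambda_l^3$ and $\Lambda_0\ge2$,
$$\sum_l\min\{X,\Lambda_{l+1}\}^2\,\mathbb 1\{X>\Lambda_l\}\le3X^2.$$
Hence some $\Lambda=\Lambda_l$ with $l<l_0$ satisfies
$$\mathbb A\big[\min\{X,\Lambda^3\}^2\,\mathbb 1\{X>\Lambda\}\big]\le C\Delta^4.\tag{24}$$
Define
$$\tilde Y_j=\min\{Y_j,\Lambda^3\},\qquad \tilde U_j^k=U_j^k\,\mathbb 1\{\|U_j^k\|\le\Lambda\},\qquad \rho_j=\tilde Y_j-\tilde Y_{j-1}-A\tilde U_j-v_j .$$

Fix a node and a block, and suppress their indices. By (21), it always holds that
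$$|\rho|\le C\min\{X,\Lambda^3\}+2|W|+\min\{Z,\Lambda^3\}.$$
Let $\mathcal E_1=\{X>\Lambda\}$ and $\mathcal E_2=\{\max(Y_j,Y_{j-1},Z)>\Lambda^3\}$. Outside these events, $\rho=W-v+\min\{Z,\Lambda^3\}$. By Markov's inequality and (22)–(23), their averaged probabilities are at most $C/\Lambda^2$ and $C/(\Delta\Lambda^3)$, respectively.

Using $\Lambda\ge\Delta^{-5}$, the contributions to $\mathbb A\rho^2$ are bounded as follows.

- The term $\min\{X,\Lambda^3\}^2$ contributes at most $C\Delta^4$ on $\mathcal E_1$, by (24). On $\mathcal E_2\setminus\mathcal E_1$ it contributes at most $C/(\Delta\Lambda)\le C\Delta^4$.
- The term $W^2$ contributes at most $C/\Lambda$ on $\mathcal E_1\cup\mathcal E_2$, by its fourth moment.
- Finally, $\mathbb A\min\{Z,\Lambda^3\}^2\le\Lambda^3\mathbb AZ=o(1)$ and $\mathbb A(W-v)^2\le C\Delta^7$.

Thus
$$\mathbb A\rho^2\le C\Delta^4+o(1).\tag{25}$$

**Step 3: the certificate.** In block $j$, let $\tilde u_t^k=u_t^k\,\mathbb 1\{\|U_j^k\|\le\Lambda\}$. The allocation $x_t(\lambda^*)+\tilde u_t$ lies in $\mathcal X$, and its excess is at most $\ell_t$. Substituting it in the definition of $\mathcal D_t(\lambda^*+\sqrt\mu p_j)$ gives, on every sample path,
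$$\ell_t\ge-\sqrt\mu\,p_j^\top A\tilde u_t-\mu G_t(p_j).\tag{26}$$

The price $p_j$ depends on $s_t$, but only weakly. Replacing $s_t$ by an independent copy inside $v_j$ changes $p_j$ by at most $C_m\sqrt{\mu I}$. Since $\|\nabla G_t(p)\|\le L\|p\|$, it follows that $\mathbb EG_t(p_j)/I=\mathbb EG(p)/I+o(1)$.

Now sum (26), insert the definition of $\rho_j$, and use (20) and (23). By (25) and $|p|_2\le C/\sqrt\Delta$, the terms $\langle p_j,\rho_j\rangle/\Delta$ average at most $C\sqrt\Delta+o(1)$ in absolute value. Therefore
$$J\ge\frac1n\sum_{j=1}^n\Big[\langle w,\tilde Y_j\rangle-\frac{\langle p_j,\tilde Y_j-\tilde Y_{j-1}\rangle}\Delta\Big]+\frac{\langle p,v_0\rangle}\Delta-\frac{\mathbb EG(p)}I-C\sqrt\Delta-o(1).$$

By causality, $v_j$ is independent of $\tilde Y_{j-1}$ and the earlier summaries taken together. Hence $\langle p_j,\tilde Y_{j-1}\rangle=\langle(\mathsf P^*p)_{j-1},\tilde Y_{j-1}\rangle$. Summation by parts, with boundary error at most $C_m/n$, turns the bracket into $\langle F_a(\zeta)_j-\nu a_j,\tilde Y_j\rangle$.

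By (13) and $0\le\tilde Y_j\le\Lambda^3$, this is at least $-\nu\Lambda^3-\nu|a|_2^2-\nu\Lambda^6$. Finally, (14) and $\nu\Lambda^6\le m^{12}$ give $J\ge V-C\sqrt\Delta-o(1)$. Since $\sqrt\Delta\le2m$, the theorem follows. ∎

### E. Proof of Theorem 2

Fix a slot $t$ in block $j+1$, and let $\mathbb E_t$ condition on all earlier states. Write $p=p_j$, $\theta=\Delta^3$, and
$$e=y_t-r_t,\qquad\pi_1=f_1(e),\qquad\pi_2=f_2(y_t),\qquad\pi=\pi_1+\pi_2 .$$
The actual price offset is $\chi:=(\gamma_t-\lambda^*)/\sqrt\mu=p+\pi+\epsilon$. By Lemma 3 and (18), $\overline{\|\epsilon\|^2}\le C\Delta^8+o(1)$. The aim is to bound the unused service and
$$\Gamma:=(\chi-p)^\top(\nabla G(\chi)-\nabla G(p))\ge0 .$$

**Step 1: elementary bounds.** By (9), entrywise,
$$2m+(1-\phi_t)\hat a_{j-1}\le r_t\le C_m.\tag{27}$$
Thus $\pi_1^i$ and $\pi_2^i$ never have opposite signs. Let $h^i$ be the $i$th term of $h(\pi)$. Then $|\pi_1^i|^2\le h^i$. Two kinds of node need attention.

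- A node is *low* if $y_t^i<m$. Then $|\pi_1^i|=\kappa|e^i|\ge\kappa m$ and $|\pi_2^i|^2\le h^i$.
- A node is *high* if $y_t^i>\mu^{-1/4}-1$. Then $\pi^i\ge\mu^{-1/4}$, so $1+|\pi_2^i|\le2\mu^{1/4}h^i$.

At every other node, $\pi_2^i=0$.

Convexity and $\Phi(p)\ge0$ give $\Gamma\ge G(\chi)-\chi^\top\nabla G(p)$. Since $\|\nabla G(p)\|_\infty\le C_m\le1/(2M\sqrt\mu)$, an entrywise Young inequality gives $\chi^\top\nabla G(p)\le h(\chi)/(2M)+C\|p\|^2$. Together with $G\ge h/M$ and $h(u+u')\le4h(u)+4h(u')$, this yields
$$G(\chi)+h(\pi)\le C(\Gamma+\|p\|^2+\|\epsilon\|^2).\tag{28}$$

**Step 2: motion of the reference.** Put $d=(\hat a_j-\hat a_{j-1}-\hat v_j)/\Delta$. In every slot, including the last of a block,
$$r_{t+1}-r_t=\mu d+\operatorname{sat}(S_t+\sqrt\mu\hat\xi_t)-\operatorname{sat}(S_t).\tag{29}$$
Let $\sigma:=d+\nabla G(p)$ and $\varrho:=\mu^{-1}\mathbb E_t[r_{t+1}-r_t]+\nabla G(p)$.

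With ideal quantities in place of computed ones, $\sigma$ would equal $F_p(\zeta)_j-\nu p$. Also, Taylor's formula in (29) gives
$$\|\varrho-\sigma\|\le L\|\hat\lambda_t-\lambda^*\|/\sqrt\mu+C\|\iota_t\|/m.$$
Hence Lemmas 2–3, (18) and $\nu\le\Delta^3$ imply
$$\overline{\|\sigma\|^2+\|\varrho\|^2}\le C\Delta^5+o(1).\tag{30}$$

**Step 3: drift.** Use the nonnegative potential
$$\mathcal U_t=\sum_i\Big(\int_0^{y_t^i-r_t^i}f_1+\int_m^{y_t^i}f_2\Big).$$
First move $y_t$ to $y_t+\sqrt\mu g_t$ and $r_t$ to $r_{t+1}$. Then apply the projection in (1). On $[-M\sqrt\mu,0]$, the derivative of the potential in $y^i$ is at most $1/(4\sqrt\mu)+f_2(0)\le-1/(2\sqrt\mu)$. So the projection lowers the potential by at least $\mathbf 1^\top z_t/2$.

Taylor's formula and (5) now give
$$\frac{\mathbb E_t[\mathcal U_{t+1}-\mathcal U_t+\mathbf 1^\top z_t/2]}\mu\le-\pi^\top(\nabla G(\chi)-\nabla G(p))-\pi_1^\top\varrho-\pi_2^\top\nabla G(p)+R_1+R_2,\tag{31}$$
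where
$$R_1=\frac\kappa{2\mu}\mathbb E_t\|\sqrt\mu g_t-(r_{t+1}-r_t)\|^2,\qquad R_2=\frac{M^2}2\sum_i\operatorname*{ess\,sup}_{|y-y_t^i|\le M\sqrt\mu}f_2'(y).$$
The five terms on the right are bounded in turn.

*(i)* Since $\pi=\chi-p-\epsilon$, (16) bounds the first term by $-\Gamma+\|\epsilon\|\sqrt{L\Gamma}\le-\Gamma/2+C\|\epsilon\|^2$.

*(ii)* The second term is at most $\theta h(\pi)+\|\varrho\|^2/\theta$.

*(iii)* In the third term, high nodes contribute $o(1)h(\pi)$. A low node contributes $|\pi_2^i|\,\partial_iG(p)$. If $\phi_t\le1-\theta^2$, then (27) gives $|e^i|\ge m+\theta^2\hat a_{j-1}^i$ at a low node. Hence
$$\partial_iG(p)=\sigma^i-d^i\le|\sigma^i|+\frac{2|e^i|}{\theta^2\Delta}\le|\sigma^i|+C\theta|\pi_1^i|.$$
In the remaining slots, use $\|\nabla G(p)\|\le L\|p\|$. By Young's inequality, the third term is at most
$$(C\theta+o(1))h(\pi)+\frac C\theta\big(\|\sigma\|^2+\|p\|^2\,\mathbb 1\{\phi_t>1-\theta^2\}\big).$$

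*(iv)* We have $\mathbb E_t\|g_t-\xi_t\|^2=\mu\,\mathbb E_t\|\nabla G_t(\chi)\|^2\le2L\mu G(\chi)$. Where $\iota_t^i=0$, the increment of $\operatorname{sat}$ in (29) is exactly $\sqrt\mu\hat\xi_t^i$. Thus
$$R_1\le C\kappa\big(\mu G(\chi)+\|\hat\lambda_t-\lambda^*\|^2+\mu\|d\|^2+\|\iota_t\|^2\big).$$

*(v)* Since $b\ge2M$, only low and high nodes contribute to $R_2$. At a high node the supremum is at most $1\le2\mu^{1/4}h^i$. At a low node it is at most
$$\frac{4b}{(y_t^i+b\sqrt\mu)^2}\le\frac{8|\pi_2^i|^2}b+\frac{8b}{m^2}\le\Big(\frac8b+\frac{8b}{\kappa^2m^4}\Big)h^i\le C\theta h^i.$$

Combine these bounds with (28). For small $m$ and $\mu$, the positive multiples of $\Gamma$ total at most $\Gamma/4$. The other remainders average at most $C\Delta^2+o(1)$. This follows from (18), (30), Lemma 3, $|p|_2^2\le C/\Delta$ and $\kappa\le C\Delta^{-10}$, since at most a fraction $\theta^2$ of slots has $\phi_t>1-\theta^2$.

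Also, $\mathcal U_1\le C_mI\log(1/\mu)$ and $\mu T\ge\log^2\mu$. Summing (31) over $t$ therefore gives
$$\overline\Gamma+\mu^{-1}\,\overline{\mathbf 1^\top z_t}\le C\Delta^2+o(1).\tag{32}$$
By (28), it follows that $\overline{h(\pi)}\le C/\Delta$.

**Step 4: cost and backlog.** By (1) and (5),
$$J_T=\overline{\Phi(\chi)}+\mu^{-1}\,\overline{\lambda^{*\top}z_t}+\overline{w^\top y_t}.$$
The middle term is at most $C\Delta^2+o(1)$.

For the first term, convexity and (16) give
$$\Phi(\chi)\le\Phi(p)+p^\top(\nabla G(\chi)-\nabla G(p))+\Gamma\le\Phi(p)+\|p\|\sqrt{L\Gamma}+\Gamma .$$
By (32), $\overline{\Phi(\chi)}\le\mathbb E\Phi(p)/I+C\sqrt\Delta+o(1)$.

For the last term, note that $\kappa[e^i]^+\le1+h^i$. If $f_1$ is not clipped, this follows from $|\pi_1^i|^2\le h^i$. If $e^i>0$ and $f_1$ is clipped, it follows from $\pi^i\ge y_t^i\ge e^i$ and $h^i\ge\pi^i/(4\sqrt\mu)$. With (9) and Lemma 3, we obtain
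$$\overline{w^\top y_t}\le\overline{w^\top r_t}+C/(\kappa\Delta)\le\langle w,a\rangle+Cm+o(1).$$
Adding the three bounds proves the theorem. ∎

### F. Proofs of Theorems 3 and 4

**Theorem 3.** Theorems 1 and 2 give $J_T\le J_T^*+Cm+o(1)$. Choose $m$ first and then $\mu_0$. The resource counts are those of Section IV-C. Applying Theorem 2 with one fixed $m=m(M)$ gives $J_T^*\le C$.

For the lower bound, take any policy with $J_T\le1$ and use blocks of length $\lceil1/\mu\rceil$, so that $\Delta\in[1,2]$. Relations (21)–(23) hold for any block length. They give $\mathbb A|W|\le C\sqrt{J_T}$. On the other hand, $\mathbb AW^2\ge\operatorname{tr}\Sigma/I\ge1/M$ and $\mathbb AW^4\le C$, so Hölder's inequality gives $\mathbb A|W|\ge1/C$. Thus $J_T^*\ge1/C$. The additive bound with $\delta/C$ in place of $\delta$ now yields the multiplicative one. ∎

**Theorem 4.** Fix $m$ and let $\mu\to0$. Then $\Delta\to m^4$, the block sums converge in law to $\mathcal N(0,m^4\Sigma)$, and $\nabla G(p)\to Hp$ uniformly on bounded sets. The iterates (7) are uniformly bounded and Lipschitz. By induction they converge to the corresponding iterates of the Gaussian model. Hence $V$ has a limit $V_m$, and Lemma 2 passes to the limit.

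By Theorems 1 and 2, every limit point of $J_T^*$, as $\mu\to0$ with $T\ge T_\mu$, lies within $Cm$ of $V_m$. Since $m$ is arbitrary, $J_T^*$ converges to some $\mathcal K$ with $|V_m-\mathcal K|\le Cm$. After enlarging $M$ if necessary, Theorem 3 gives $0<\mathcal K<\infty$.

To identify $\mathcal K$, let $\Delta=m^4$. Note that $\|H^{-1}\|\le C$ by (12). The limiting plan satisfies
$$\big|(a-\mathsf Pa-W_0)/\Delta+Hp\big|_2\le C\Delta^{5/2}.$$
Taking $y=a$ in (15) gives $\mathcal K_\Delta\le V_m+C\Delta^2$.

Conversely, take any admissible $y$. Apply $\frac12\|u\|_{H^{-1}}^2\ge-p^\top u-\frac12p^\top Hp$ to $u=(y-\mathsf Py-W_0)/\Delta$. By (13)–(14), the objective of $y$ is at least
$$V_m-\nu(1+|y|_2+|y|_2^2)-C\Delta^2.$$
All preceding proofs remain valid for any smaller fixed $\nu>0$, with $\alpha$, $K$ and $N$ adjusted and the constants $C$ unchanged. Letting $\nu\to0$ for fixed $y$ shows that its objective is at least $\mathcal K-Cm$. Hence $|\mathcal K_\Delta-\mathcal K|\le Cm$.

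It remains to pass to long-run averages. Bounded increments give $(q_T^i)^2\le2M\sum_{t\le T}q_t^i$. Thus the terminal charge in (3) vanishes as $T\to\infty$ for any policy with finite backlog $Q$. If such a policy has gap at most $\varepsilon$, then
$$\varepsilon/\mu+\sqrt\mu\,Q\ge\mathcal K-o(1).$$
Taking $\mu=3\varepsilon/\mathcal K$ gives $\sqrt\varepsilon\,Q\ge2(\mathcal K/3)^{3/2}-o(1)$.

Now run LPA-SDG with $\delta\to0$ so slowly that $\mu\le\mu_0$ and $C_\delta\mu\to0$. Let $(\eta_1,\eta_2)$ be any limit point, first as $T\to\infty$ and then as $\mu\to0$, of
$$\big(\mu^{-1}\,\overline{\Psi_t(x_t)-\Psi^*},\ \sqrt\mu\;\overline{w^\top q_t}\big).$$
Both coordinates are nonnegative by (20), and $\eta_1+\eta_2=\mathcal K$. Applying the lower bound with $c\mu$ in place of $\mu$ gives $\eta_1/c+\sqrt c\,\eta_2\ge\mathcal K$ for every $c>0$. The left side is thus minimized at $c=1$, which forces $\eta_1=\mathcal K/3$ and $\eta_2=2\mathcal K/3$.

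Finally, choose $\mu=3c'\varepsilon/\mathcal K$ with $c'<1$. For small $\varepsilon$ the gap is then at most $\varepsilon$, and letting $c'\uparrow1$ gives the matching upper bound on $Q^*(\varepsilon)$. ∎
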